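\documentclass[a4paper,10pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{sectsty}
\sectionfont{\large}
\subsectionfont{\normalsize}
\usepackage[top=4cm, bottom=3cm, left=3.5cm, right=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bO}{\mathbf{0}}

\title{\textbf{\Large A Short Convergence Proof for \\ Orthogonal Nonnegative Matrix Factorization Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
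\maketitle

\noindent\textbf{Abstract}: This paper gives a short proof that Mirzal's uni-orthogonal and bi-orthogonal additive update algorithms decrease their objectives and have only stationary limit points. One inequality covers all five update rules, the required damping is explicit, and the original boundedness assumption is dropped. The accompanying claim that a limit point always exists is false. We give a counterexample and a condition under which the claim holds.

\section{Introduction}

Given a data matrix $\bA\in\mathbb{R}_+^{M\times N}$, nonnegative matrix factorization (NMF) looks for an approximation
\begin{equation*}
\bA\approx\bB\bC,\qquad \bB\in\mathbb{R}_+^{M\times R},\quad \bC\in\mathbb{R}_+^{R\times N}.
\end{equation*}
Ding et al.~\cite{Ding} proposed two variants for clustering. Uni-orthogonal NMF (UNMF) asks for $\bC\bC^T=\bI$. Bi-orthogonal NMF (BNMF) uses three factors, $\bA\approx\bB\bS\bC$, and also asks for $\bB^T\bB=\bI$.

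Mirzal \cite{Mirzal} turned these constraints into penalties and extended to them Lin's additive form \cite{Lin} of the multiplicative updates of Lee and Seung \cite{Lee}. His convergence theorem (theorems 14--16 of \cite{Mirzal} for UNMF, and 30--32 for BNMF) has three parts:
\begin{enumerate}
\item the objective never increases, and it stays the same only at a stationary point;
\item all limit points of the iterates are stationary;
\item a limit point exists.
\end{enumerate}
Parts 1 and 2 assume bounded iterates and sufficiently large damping parameters. The argument runs through 28 theorems and five auxiliary functions. The later accounts \cite{Mirzal14,Mirzal17} use the same technique, and we know of no other proof. The general convergence theories for such updates do not apply directly. They use majorizing functions that depend continuously on the iterate \cite{RHL,Zhao}, or they keep all entries above a positive constant \cite{Takahashi}, whereas Lin's rule is discontinuous and allows zero entries.

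We prove parts 1 and 2 for both algorithms at once, using only calculus in one variable and without assuming boundedness. The proof rests on a weighted squared gradient (eq.~\ref{residual}). This quantity controls both the decrease of the objective and the length of the step, it vanishes exactly at stationary points, and it is continuous even though the update is not. Part 3 is immediate under the boundedness assumption of \cite{Mirzal}. Without that assumption it cannot be proven: on a $3\times5$ example, no descent method at all has a stationary limit point.

Several ingredients are borrowed. The inequality in eq.~\ref{LS} is due to Lee and Seung \cite{Lee}. Carrying a limit from one factor to the next by showing that the steps vanish is Lin's plan \cite{Lin}. Letting the damping absorb the quartic penalty is Mirzal's idea \cite{Mirzal}. Summing a sufficient decrease inequality, and bounding curvature only on a level set, are standard for gradient methods \cite{Bertsekas}. The counterexample uses a rescaling argument known for homogeneous penalties, where leaving a factor unpenalized can destroy all minimizers \cite{Cohen}; the orthogonality penalty is not of that type.

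\section{Additive update algorithms}

\subsection{Uni-orthogonal and bi-orthogonal objectives}

For $\alpha,\beta\ge0$, the UNMF and BNMF objectives are
\begin{align}
J(\bB,\bC)&=\frac12\|\bA-\bB\bC\|_F^2+\frac{\alpha}{4}\|\bC\bC^T-\bI\|_F^2, \label{unmf}\\
J(\bB,\bS,\bC)&=\frac12\|\bA-\bB\bS\bC\|_F^2+\frac{\alpha}{4}\|\bC\bC^T-\bI\|_F^2+\frac{\beta}{4}\|\bB^T\bB-\bI\|_F^2, \label{bnmf}
\end{align}
with all factors nonnegative. A factor $\bX\ge\bO$ satisfies its \emph{KKT conditions} if $\nabla_{\bX}J\ge\bO$ and $\bX\odot\nabla_{\bX}J=\bO$, where $\odot$ is the entrywise product. A point is \emph{stationary} if every factor satisfies them.

The penalty weights are printed as $\alpha/2$ and $\beta/2$ in \cite{Mirzal}, but the gradients, KKT conditions and updates given there belong to eq.~\ref{unmf} and \ref{bnmf}. We keep the updates and correct the weights; section \ref{forced} shows that a correction is necessary. To minimize the printed objectives, put $2\alpha$ and $2\beta$ in the updates.

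\subsection{A common form for the update rules}

As a function of one factor, either objective has the form
\begin{equation*}
f(\bX)=\frac12\|\bY-\bU\bX\bV\|_F^2+\frac{\lambda}{4}\|\bX\bX^T-\bI\|_F^2+\kappa,
\end{equation*}
with a constant $\kappa\ge0$ and the following nonnegative data.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $\bX$ & $\bY$ & $\bU$ & $\bV$ & $\lambda$\\ \hline
UNMF & $\bB$ & $\bA$ & $\bI$ & $\bC$ & $0$\\
     & $\bC$ & $\bA$ & $\bB$ & $\bI$ & $\alpha$\\ \hline
BNMF & $\bB^T$ & $\bA^T$ & $(\bS\bC)^T$ & $\bI$ & $\beta$\\
     & $\bC$ & $\bA$ & $\bB\bS$ & $\bI$ & $\alpha$\\
     & $\bS$ & $\bA$ & $\bB$ & $\bC$ & $0$\\ \hline
\end{tabular}
\end{center}
The gradient of $f$ is
\begin{equation*}
\bG=\Phi(\bX)-\bU^T\bY\bV^T-\lambda\bX,\qquad\text{where}\quad \Phi(\bX)=\bU^T\bU\bX\bV\bV^T+\lambda\bX\bX^T\bX.
\end{equation*}
We index matrix entries by a single letter. Fix $\sigma>0$. For a damping parameter $\delta_{\bX}>0$, the step $\bD=(d_i)$ is defined by
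\begin{equation}
\bar x_i=\begin{cases}x_i&\text{if }g_i\ge0,\\ \max(x_i,\sigma)&\text{if }g_i<0,\end{cases}
\qquad w_i=\Phi(\bar\bX)_i+\delta_{\bX},\qquad d_i=-\frac{\bar x_ig_i}{w_i}. \label{step}
\end{equation}
Algorithm \ref{AU} is then algorithm 5 of \cite{Mirzal} for UNMF (where $\delta_{\bB}^k$ is constant) and algorithm 8 of \cite{Mirzal} for BNMF. We write $\bz^k$ for the tuple of factors after $k$ iterations, and $J_0=J(\bz^0)$.

\begin{algorithm}
\caption{Mirzal's additive updates for UNMF and BNMF.}
\label{AU}
\begin{algorithmic}
\STATE Choose $\bz^0\ge\bO$.
\FOR{$k=0,1,\ldots$}
\FOR{each factor $\bX$, in the order of the table}
\STATE $\bX\longleftarrow\bX+\bD$, using eq.~\ref{step} with $\delta_{\bX}=\delta_{\bX}^k$ and the latest factors
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{nonneg}
Algorithm \ref{AU} keeps all entries nonnegative, and positive entries stay positive.
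\end{theorem}
\begin{proof}
If $g_i<0$, then $d_i>0$. Otherwise $\bar x_i=x_i$ and $g_i\le\Phi(\bX)_i\le\Phi(\bar\bX)_i<w_i$, so $x_i$ is multiplied by $1-g_i/w_i>0$.
\end{proof}

\section{Convergence analysis}

Put $\theta_0=0$, and for $\lambda>0$ put
\begin{equation*}
\rho_\lambda=\max\Big\{\sigma,\ \big(1+2\sqrt{J_0/\lambda}\big)^{1/2}\Big\},\qquad \theta_\lambda=3\lambda\rho_\lambda^3.
\end{equation*}
We call the damping \emph{sufficiently large} if there are constants $0<\delta\le\Delta$ such that
\begin{equation}
\max(\delta,\theta_\lambda)\le\delta_{\bX}^k\le\Delta\qquad\text{for every factor }\bX\text{ and every }k, \label{large}
\end{equation}
where $\lambda$ is the weight of $\bX$ in the table. Thus any positive constant will do for an unpenalized factor. The upper bound is not stated in \cite{Mirzal}, but part 2 is false if it is omitted (section \ref{forced}).

The analysis uses the quantities
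\begin{equation}
e_i=\bar x_ig_i^2=\max\big\{x_ig_i^2,\ \sigma\min(g_i,0)^2\big\},\qquad E=\sum_i\frac{e_i}{w_i}=-\langle\bG,\bD\rangle. \label{residual}
\end{equation}
The second expression for $e_i$ shows that it is a continuous function of the factors, and that $\bX$ satisfies its KKT conditions exactly when all $e_i$ vanish. This is also equivalent to $E=0$, and to $\bD=\bO$. Part 1 will be proven in theorems \ref{descent} and \ref{monotone}, part 2 in theorem \ref{stationary}, and a corrected part 3 in theorem \ref{exist}.

\paragraph{A.~The nonincreasing property}

The following estimate treats all five update rules.

\begin{theorem}\label{descent}
If $\bX\ge\bO$, $f(\bX)\le J_0$ and $\delta_{\bX}\ge\theta_\lambda$, then $f(\bX+\bD)\le f(\bX)-E/2$.
\end{theorem}
\begin{proof}
We may assume $E>0$. Let $\bX_t=\bX+t\bD$ and $\varphi(t)=f(\bX_t)$. Then $\varphi'(0)=-E$ and, with $\|\cdot\|_2$ the spectral norm,
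\begin{align}
\varphi''(t)&=\|\bU\bD\bV\|_F^2+\lambda\Big(\tfrac12\|\bX_t\bD^T+\bD\bX_t^T\|_F^2+\|\bX_t^T\bD\|_F^2-\|\bD\|_F^2\Big)\nonumber\\
&\le\|\bU\bD\bV\|_F^2+3\lambda\|\bX_t\|_2^2\|\bD\|_F^2. \label{second}
\end{align}
We claim that $\varphi''(t)\le E$ whenever $\varphi(t)\le J_0$.

Write $u_i=g_i/w_i$, so that $d_i=-\bar x_iu_i$. The linear map $\bX\mapsto\bU^T\bU\bX\bV\bV^T$ has a symmetric matrix $(h_{ij})$ with nonnegative entries. Hence $2u_iu_j\le u_i^2+u_j^2$ gives
\begin{equation}
\|\bU\bD\bV\|_F^2=\sum_{i,j}h_{ij}\bar x_i\bar x_ju_iu_j\le\sum_{i,j}h_{ij}\bar x_i\bar x_ju_i^2\le\sum_i\bar x_iu_i^2\,\Phi(\bar\bX)_i. \label{LS}
\end{equation}
If $\lambda>0$ and $\varphi(t)\le J_0$, then
\begin{equation}
\|\bX_t\|_2^2\le1+\|\bX_t\bX_t^T-\bI\|_F\le1+2\sqrt{J_0/\lambda}\le\rho_\lambda^2. \label{norm}
\end{equation}
Taking $t=0$ shows that $\bar x_i\le\rho_\lambda$, so $\|\bD\|_F^2\le\rho_\lambda\sum_i\bar x_iu_i^2$. The last term of eq.~\ref{second} is therefore at most $\delta_{\bX}\sum_i\bar x_iu_i^2$, which is also true when $\lambda=0$. Adding eq.~\ref{LS} gives $\varphi''(t)\le\sum_i\bar x_iu_i^2w_i=E$, as claimed.

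If $\varphi'$ had a first zero $\tau$ in $(0,1)$, then $\varphi$ would decrease on $[0,\tau]$, and the claim would give $\varphi'(\tau)\le-E+\tau E<0$, a contradiction. So $\varphi$ decreases on $[0,1]$, the claim applies throughout, and $\varphi(1)\le\varphi(0)-E+E/2$.
\end{proof}

\begin{theorem}\label{monotone}
Assume eq.~\ref{large}. No update in algorithm \ref{AU} increases $J$, and an update leaves $J$ unchanged exactly when its factor already satisfies its KKT conditions. In particular $J(\bz^{k+1})\le J(\bz^k)$, with equality exactly when $\bz^k$ is stationary.
\end{theorem}
\begin{proof}
By induction $J\le J_0$ before every update, so theorem \ref{descent} always applies. A factor that satisfies its KKT conditions does not move, and any other factor has $E>0$.
\end{proof}

\paragraph{B.~Stationarity of the limit points}

The continuity of $e_i$ now lets us pass to the limit, with no separate treatment of entries that tend to zero.

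\begin{theorem}\label{stationary}
Assume eq.~\ref{large}. Then every limit point of $\{\bz^k\}$ is stationary.
\end{theorem}
\begin{proof}
Since $J\ge0$, the values of $E$ over all updates sum to at most $2J_0$, so $E\to0$. Let $\bz^k\to\bz^*$ along a subsequence, and consider the update of the first factor in these iterations. Its inputs converge and $\delta_{\bX}^k\le\Delta$, so $\bar x_i$ and $w_i$ are bounded. Therefore
\begin{equation*}
e_i\le w_iE\to0\qquad\text{and}\qquad d_i^2=\frac{\bar x_i}{w_i}\cdot\frac{e_i}{w_i}\le\frac{\bar x_i}{\delta}\,E\to0.
\end{equation*}
By the first limit and continuity, all $e_i$ vanish at $\bz^*$, so this factor satisfies its KKT conditions there. By the second, the inputs of the next update also converge to $\bz^*$. The same argument thus applies to each remaining factor in turn.
\end{proof}

\paragraph{C.~Existence of a limit point}

If the iterates are bounded, they have a limit point, and by theorem \ref{stationary} their distance to the set of stationary points tends to zero. This completes the proof of all three parts under the assumptions of \cite{Mirzal}. The next theorem gives conditions that can replace the boundedness assumption.

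\begin{theorem}\label{exist}
Assume eq.~\ref{large} and positive penalty weights. Let $\mu_k$ be the smallest Euclidean norm among the rows of $\bC^k$ and, for BNMF, the columns of $\bB^k$. If $\mu_k$ does not tend to $0$, then $\{\bz^k\}$ has a limit point. If some iterate has $J<\alpha/4$ for UNMF, or $J<\min(\alpha,\beta)/4$ for BNMF, then $\{\bz^k\}$ is bounded.
\end{theorem}
\begin{proof}
The penalized factors are bounded by eq.~\ref{norm}. The product of the factors has Frobenius norm at most $L=\|\bA\|_F+\sqrt{2J_0}$. By nonnegativity, $b_{mr}^k\mu_k\le L$ for UNMF and $s_{pq}^k\mu_k^2\le L$ for BNMF. So $\bz^k$ is bounded along any subsequence on which $\mu_k$ stays away from $0$. Under the last hypothesis, monotonicity gives a constant $\eta<1$ such that every penalized factor satisfies $\|\bX\bX^T-\bI\|_F\le\eta$ from that iterate on. Then $\mu_k^2\ge1-\eta$.
\end{proof}

\paragraph{D.~Choosing the damping by backtracking}

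For computation, algorithms 6 and 9 of \cite{Mirzal} start from $\delta_{\bX}=\delta$ and multiply it by a constant $\omega>1$ until the step is accepted. Consider the acceptance test
\begin{equation*}
f(\bX+\bD)\le f(\bX)-\nu E,\qquad 0\le\nu\le1/2.
\end{equation*}
By theorem \ref{descent}, the loop ends with $\delta_{\bX}\le\max(\delta,\omega\theta_\lambda)$. For any fixed $\nu>0$, theorems \ref{monotone}--\ref{exist} hold for this scheme with the same proofs, the sum of the values of $E$ being at most $J_0/\nu$.

The test printed in \cite{Mirzal} has $\nu=0$. If $\delta\ge\theta_\lambda$ for every factor, eq.~\ref{large} holds and everything above applies. For smaller $\delta$ we still get termination, monotonicity and theorem \ref{exist}, and a convergent run has a stationary limit because $E=-\langle\bG,\bD\rangle\to0$. We do not prove stationarity of all limit points in this remaining case. It lies outside the theorems of \cite{Mirzal}, which concern algorithms 5 and 8 with sufficiently large damping.

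\section{Counterexamples}

This section justifies our departures from the statements in \cite{Mirzal}. It is not used in the proofs above.

\subsection{A limit point need not exist}

Take all inner dimensions equal to $3$, and
\begin{equation*}
\bA=\begin{bmatrix}1&0&0&3&1\\0&1&0&1&3\\0&0&1&3&3\end{bmatrix},\qquad\text{so that}\quad
\bA\bA^T=\begin{bmatrix}11&6&12\\6&11&12\\12&12&19\end{bmatrix}.
\end{equation*}
Write $\bF=\bB$ for UNMF and $\bF=\bB\bS$ for BNMF.

\begin{theorem}\label{counter}
There is $\varepsilon>0$ such that, for all $\alpha>0$ and $\beta\ge0$, every stationary point of eq.~\ref{unmf} or \ref{bnmf} has $\|\bA-\bF\bC\|_F\ge\varepsilon$.
\end{theorem}
\begin{proof}
At a stationary point, multiply the row $\bc_r$ of $\bC$ by $t$ and divide column $r$ of the preceding factor by $t$. Only the penalty on $\bC$ changes. The derivative of $J$ at $t=1$ is zero, since $\bX\odot\nabla_{\bX}J=\bO$ for both factors. This gives $\sum_s\langle\bc_r,\bc_s\rangle^2=\|\bc_r\|^2$. If the rows are nonzero, it follows that $\sum_s\gamma_{rs}\|\bc_s\|^2=1$ for each $r$, where $\gamma_{rs}$ is the squared cosine of the angle between $\bc_r$ and $\bc_s$. Hence
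\begin{equation}
\sum_{s=1}^3(\gamma_{1s}+\gamma_{2s}-2\gamma_{3s})\|\bc_s\|^2=0. \label{balance}
\end{equation}

Suppose that a sequence of stationary points, with any weights, has $\bF\bC\to\bA$. As $\bA$ has rank $3$, the rows of $\bC$ are eventually nonzero. Rescale so that $\bF\bC=\hat\bF\hat\bC$ and $\hat\bC$ has unit rows. By nonnegativity the entries of $\hat\bF$ are at most $\|\bF\bC\|_F$, so along a subsequence $(\hat\bF,\hat\bC)$ converges to a nonnegative pair with $\bF^*\bC^*=\bA$. The first three columns show that $\bF^*$ has a nonnegative inverse. Thus $\bF^*$ maps $\mathbb{R}_+^3$ onto itself and permutes its extreme rays. After relabeling, the rows of $\bC^*$ are therefore positive multiples of the rows of $\bA$. The three coefficients in eq.~\ref{balance} then tend to
\begin{equation*}
1+\frac{36}{121}-\frac{288}{209}=-\frac{185}{2299}\quad(s=1,2),\qquad \frac{288}{209}-2=-\frac{130}{209}\quad(s=3).
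\end{equation*}
They are eventually all negative, which contradicts eq.~\ref{balance}.
\end{proof}

Start from $\bB^0=\bI$, $\bC^0=\bA$ and, for BNMF, $\bS^0=\bI$. For small $\alpha>0$ we have $J_0=\frac{\alpha}{4}\|\bA\bA^T-\bI\|_F^2<\varepsilon^2/2$, so the set $\{J\le J_0\}$ contains no stationary point. The same holds for all nearby starting points, including positive ones, and for either normalization of the penalties. Hence no algorithm can satisfy parts 1, 2 and 3 on this instance. Under eq.~\ref{large}, theorems \ref{monotone} and \ref{stationary} show that algorithm \ref{AU} has no limit point at all, contrary to theorems 16 and 32 of \cite{Mirzal}. The proofs given there miss the possibility that a row of $\bC^k$ tends to zero without reaching it.

\subsection{The penalty weights and the upper bound on the damping}\label{forced}

Both examples are UNMF problems with $M=N=R=1$, $b^0=0$ and $c^0=2$.

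For the weights, take $\bA=1$. The first update gives $b^1=2\sigma/(4\sigma+\delta_{\bB}^0)\in(0,\frac12)$. Choose $\alpha=b^1(1-2b^1)/9$. The update of $c$ uses $g=-9\alpha+6\alpha<0$, so $c$ increases. The objective with weight $\alpha/2$ is convex for $c\ge2$ and has derivative $-9\alpha+12\alpha>0$ at $c=2$. That objective therefore increases in this update, however large the damping is.

For the upper bound, take $\bA=0$ and $\alpha>0$, so that $b^k=0$ for all $k$. While $c^k\in[\frac32,2]$, each iteration lowers it by at most $12\alpha/\delta_{\bC}^k$. If the damping grows so fast that $\sum_k12\alpha/\delta_{\bC}^k\le\frac12$, then $c^k$ converges to a point of $[\frac32,2]$, which is not stationary.

\section{Conclusions}

For both of Mirzal's algorithms, the nonincreasing property and the stationarity of limit points follow from the inequality $f(\bX+\bD)\le f(\bX)-E/2$ and the continuity of $\bar x_ig_i^2$. Neither auxiliary functions nor bounded iterates are needed, and the damping threshold depends only on $\sigma$, the penalty weight and the initial objective value. The existence of a limit point requires an additional hypothesis, such as those of theorem \ref{exist}, because the initial level set may contain no stationary point.

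\end{document}
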